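\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title[Error estimates for state constrained controls]{Sharp $L^p$ finite element error estimates for distributed controls in the energy space with pointwise state constraints and $BV$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} An elliptic distributed control problem with a pointwise state constraint and an $H^{-1}$ control cost reduces to an obstacle problem for the state. Gong and Tan solve this problem with linear finite elements, recover the control by a discrete Laplacian, and observe that it converges in $L^2$ with order one half. We prove that the recovered controls are bounded in $L^\infty\cap BV$ and converge in $L^p$ with order $1/p$ for $1\le p<\infty$, with no logarithmic factor. These orders are exact whenever the optimal control has a jump. The result holds on Lipschitz polygons and polyhedra and on all quasi-uniform meshes. The target, the source and the Laplacian of the state bound are assumed to be bounded and of bounded variation. The bound is of class $C^2$, positive on the boundary, and discretized by its Ritz projection. We assume no discrete maximum principle, no strict complementarity and nothing about the free boundary. On convex domains we also obtain, up to logarithms, order $3/2$ for the control in $H^{-1}$ and order two for the state in $L^2$.

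{\bf Keywords:} optimal control, pointwise state constraints, energy space method, obstacle problem, Lagrange multiplier, finite element, Kato's inequality

{\bf Subject Classification:} 49J20, 49J40, 65K15, 65N15, 65N30.

\section{Introduction}

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron in $\mathbb R^d$, $d=2,3$, with boundary $\Gamma$, and let $\alpha>0$. We study the problem
\begin{equation}\label{ocp}
\begin{gathered}
\min_{u\in H^{-1}(\Omega)}\ \frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2\|u\|_{H^{-1}(\Omega)}^2\quad\text{subject to}\\
-\Delta y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad y\le y_b\ \text{ in }\Omega,
\end{gathered}
\end{equation}
where the norm of $H^{-1}(\Omega)$ is dual to $\|\nabla\cdot\|_{0,\Omega}$.

Control costs in the energy space are analyzed in \cite{NS,LSY} for unconstrained problems and in \cite{GT,GLS} for constrained ones. Their attraction is that the control can be eliminated, which turns \eqref{ocp} into a second order obstacle problem. Gong and Tan \cite{GT} compute a piecewise linear state $y_h$ and prove first order convergence in $H^1(\Omega)$ for $H^2$ states. They then recover a control $u_h$ from the discrete Laplacian of $y_h$. In their experiments $u_h$ converges in $L^2(\Omega)$ with order about $1/2$, also on a nonconvex domain. On convex domains $y_h$ converges in $L^2(\Omega)$ with order two. Neither observation is proved there.

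The first observation concerns the quantity that one wants to compute, and the usual theory does not reach it. Up to lower order terms, $-u_h$ is the discrete Lagrange multiplier of the obstacle problem. The energy estimates of \cite{Falk,BHR} give first order convergence of this multiplier in $H^{-1}$ (see \cite{GSV} for mixed methods). In $L^2$ they give only boundedness. Finer information is available on meshes with a discrete maximum principle. There the state converges uniformly with order two up to logarithms \cite{Bai,Nit,Chr}. If the load is also nondegenerate, such estimates locate the discrete free boundary up to $h$ times a logarithmic factor \cite{BC,Noc}. These are the closest earlier results known to us. For $L^2$ errors of the state, see \cite{HKP} for a regularized scheme and \cite{CM} for counterexamples with less regular data.

In this paper we prove that
\begin{equation}\label{main}
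\|u-u_h\|_{L^p(\Omega)}\le Ch^{1/p}\quad(1\le p\le\infty),\qquad \|u_h\|_{BV(\Omega)}\le C,
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(A1)] $y_d,f\in L^\infty(\Omega)\cap BV(\Omega)$, $y_b\in C^2(\overline\Omega)$, $\Delta y_b\in BV(\Omega)$, and $y_b>0$ on $\Gamma$.
\item[(A2)] The meshes are shape regular and quasi-uniform, and the discrete state bound is the Ritz projection of $y_b$. For a constant bound this is the bound itself.
\end{itemize}
There is no angle condition on the mesh, the target may be discontinuous, and the active set may be degenerate or irregular. The order in \eqref{main} is exact whenever $u$ has a jump. The choice of the discrete bound matters: if a curved bound is interpolated, $u_h$ need not converge even in $L^1$. On convex domains we also prove, under (A1) and (A2),
\[
\|u-u_h\|_{H^{-1}(\Omega)}\le Ch^{3/2}|\log h|,\qquad \|y-y_h\|_{0,\Omega}\le Ch^2|\log h|^2 .
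\]

The core of the paper is an interior $L^1$ estimate for the discrete multiplier of the obstacle problem, Theorem \ref{thm:local}. For two exact solutions, such an estimate follows from Kato's inequality \cite{Kato,BS}. That inequality also gives the $BV$ regularity theorem of Brezis and Kinderlehrer \cite{BK}. Kato's inequality fails for finite element functions on general meshes. We recover it approximately on a family of balls adapted to the exact solution, and bound the sum of the errors by the finite measures $\Delta|\partial_k(y_b-y)|$. In place of the discrete maximum principle we use a Harnack inequality for the discrete problem. It is proved by the compactness method known from homogenization \cite{AL}; for Campanato estimates for linear finite element equations see \cite{Dol}.

Section 2 contains the reformulation, the scheme and the estimates for the exact solution. Section 3 treats local properties of discrete solutions. The error estimates are proved in Section 4, and their sharpness in Section 5.

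We write $\|\cdot\|_{k,D}$ for the norm of $H^k(D)$, $(\cdot,\cdot)$ for the $L^2$ product, $\av{v}{B}$ for the mean of $v$ over $B$, and $|Dg|$ for the total variation measure of $g$. Standard facts on $BV$ functions are taken from \cite{AFP}. Constants $C$ do not depend on $h$. In the global estimates they may depend on $\Omega$, $\alpha$ and the data.

\section{The distributed control problem as an obstacle problem}

\subsection{Reformulation and finite element approximation}
Put $a(v,z)=(\nabla v,\nabla z)$ and $b(v,z)=\alpha a(v,z)+(v,z)$. Eliminating $u=-\Delta y-f$ as in \cite{GT}, we find that the optimal state is the unique $y\in H^1_0(\Omega)$ with $y\le y_b$ and
\[
b(y,v-y)\ge(y_d+\alpha f,v-y)\qquad\forall v\in H_0^1(\Omega),\ v\le y_b .
\]
Define the gap, the load and the multiplier by
\begin{equation}\label{gap}
w=y_b-y,\qquad g=\frac{y_d-y}{\alpha}+f+\Delta y_b,\qquad \lambda=\frac{y_d-y}\alpha-u .
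\end{equation}
They satisfy
\begin{equation}\label{obs}
w\ge0,\qquad \lambda=g-\Delta w\ge0,\qquad \lambda w=0,
\end{equation}
and the Lewy--Stampacchia inequality gives $\lambda\le g_+$ (cf.\ \cite{KS}). There is $\beta\in(1/2,1]$ such that $\|z\|_{1+\beta,\Omega}\le C\|\Delta z\|_{0,\Omega}$ for $z\in H^1_0(\Omega)$, and $\beta=1$ if $\Omega$ is convex \cite{Dau}. Hence $y\in H^{1+\beta}(\Omega)\cap H^2_{\rm loc}(\Omega)$. In particular $y\in C(\overline\Omega)$, the functions $g,\lambda,u$ are bounded, and $\{w=0\}$ is a compact subset of $\Omega$.

Let $h$ be the largest element diameter. Let $V_h$ be the space of continuous piecewise linear functions, with nodes $x_i$, nodal basis $\varphi_i$ and interpolation operator $I_h$, and let $V_h^0=V_h\cap H_0^1(\Omega)$. The Ritz projection $y_{b,h}\in V_h$ in (A2) is defined by
\[
y_{b,h}=I_hy_b\ \text{ on }\Gamma,\qquad a(y_b-y_{b,h},v_h)=0\quad\forall v_h\in V_h^0 .
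\]
The method of \cite[Section 4.1]{GT}, written for the full state, is as follows. Find $y_h,u_h\in V_h^0$ with $y_h\le y_{b,h}$ and
\begin{equation}\label{scheme}
\begin{aligned}
b(y_h,v_h-y_h)&\ge(y_d+\alpha f,v_h-y_h)&&\forall v_h\in V_h^0,\ v_h\le y_{b,h},\\
(u_h,v_h)&=a(y_h,v_h)-(f,v_h)&&\forall v_h\in V_h^0 .
\end{aligned}
\end{equation}

Most of the analysis is local. Let $D\subset\Omega$ be open and $g\in L^2(D)$. A \emph{solution with load $g$ in $D$} is a function $w\in H^1(D)\cap H^2_{\rm loc}(D)$ that satisfies \eqref{obs} a.e.\ in $D$. A \emph{discrete solution with load $g$ in $D$} is a function $w_h\in V_h$, nonnegative in $D$, such that
\begin{equation}\label{dobs}
\lambda_i:=a(w_h,\varphi_i)+(g,\varphi_i)\ge0,\qquad \lambda_iw_h(x_i)=0
\end{equation}
whenever $\supp\varphi_i\subset D$. Until the end of Section 4.1, $w$, $w_h$ and $g$ denote arbitrary objects of this kind.

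\subsection{Estimates for the exact solution}
Kato's inequality \cite{Kato} states that, for $v\in H^2_{\rm loc}$,
\begin{equation}\label{kato}
\Delta v_+\ge 1_{\{v>0\}}\Delta v,\qquad \Delta|v|\ge\operatorname{sign}(v)\Delta v
\end{equation}
in the sense of distributions. The following consequences are classical in substance \cite{BS,BK}.

\begin{Lemma}\label{lem:kato}
Two solutions $w,w'$ with loads $g,g'$ in $D$ satisfy
\begin{equation}\label{contr}
\Delta|w-w'|\ge|\lambda-\lambda'|-|g-g'| .
\end{equation}
If $g\in BV(D)$, then each $\Delta|\partial_kw|$ is a locally finite measure. The measure
\[
\omega_0=|Dg|+\sum_{k=1}^d\big|\Delta|\partial_kw|\big|
\]
satisfies $|D\lambda|+|D\Delta w|\le C\omega_0$, and $\omega_0(D')\le C_{D'}(\|g\|_{BV(D)}+\|w\|_{1,D})$ for $D'\Subset D$.
\end{Lemma}

\begin{proof}
Put $v=w-w'$, so that $\Delta v=(g-g')-(\lambda-\lambda')$. We have $\lambda=0$ on $\{v>0\}$ and $\lambda'=0$ on $\{v<0\}$. Also $\Delta v=0$ a.e.\ on $\{v=0\}$. Thus \eqref{kato} gives \eqref{contr}.

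Apply \eqref{contr} to $w$ and its translate by $t$ in the $k$th direction, divide by $t$ and let $t\downarrow0$. This shows that $\partial_k\lambda$ is a measure and that
\[
\Delta|\partial_kw|+|\partial_kg|\ge|\partial_k\lambda|\ge0 .
\]
So the left side is a nonnegative measure. Testing it with a cutoff function bounds its mass on $D'$.
\end{proof}

We shall twice use the following consequence of the coarea formula and the isoperimetric inequality. For $F\in BV(B_r)$,
\begin{equation}\label{coarea}
\int_0^\infty\big|\{|F|>t\}\cap B_r\big|^{\frac{d-1}d}\,dt\le C\big(|DF|(B_r)+r^{-1}\|F\|_{L^1(B_r)}\big).
\end{equation}
The next lemma is a Harnack inequality in which the size of the load does not appear. It takes the place of a nondegeneracy assumption.

\begin{Lemma}\label{lem:har}
Let $w$ be a solution with load $g\in BV$ in a ball $B_{4r}$. Then, for the concentric ball $B_r$,
\[
\sup_{B_r}w+r^2\av{|\Delta w|}{B_r}\le C\Big(\min_{\overline B_r}w+r^{3-d}\omega_0(B_{4r})\Big),\qquad C=C(d).
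\]
\end{Lemma}

\begin{proof}
By scaling and translation, let $r=1$ and let the center be $0$. Put $m=\omega_0(B_4)$, which we may assume finite, and $c=\av{\Delta w}{B_4}$. Let $v$ be the Newtonian potential with $\Delta v=(\Delta w-c)1_{B_4}$. For $x\in B_4$ and $A\subset B_4$, the integral over $A$ of the modulus of the Newtonian kernel centered at $x$ is at most $C|A|^{(d-1)/d}$, because $d\le3$. Hence Lemma \ref{lem:kato}, Poincar\'e's inequality and \eqref{coarea} give
\[
\|\Delta w-c\|_{L^1(B_4)}+\|v\|_{L^\infty(B_4)}+\|\nabla v\|_{L^1(B_4)}\le Cm .
\]
The function $w-v-c|x|^2/(2d)$ is harmonic and at least $-C(|c|+m)$. By the classical Harnack inequality,
\[
\sup_{B_2}w\le C\Big(\min_{\overline B_1}w+|c|+m\Big).
\]
It remains to prove $|c|\le C(\min_{\overline B_1}w+m)$.

Otherwise there are solutions $w_n$ with $|c_n|=1$ and $\min_{\overline B_1}w_n+m_n\to0$. By the above decomposition, a subsequence converges uniformly and in $W^{1,1}$ on $B_{3/2}$. The limit $w_\infty$ is smooth and nonnegative, has a zero in $\overline B_1$, and satisfies $\Delta w_\infty=\pm1$. Each $|\partial_kw_\infty|$ is harmonic, since $m_n\to0$, and it vanishes at that zero. So it vanishes identically, which is a contradiction.
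\end{proof}

\section{Local estimates for finite element solutions}

\subsection{Linear estimates}
For smooth $\chi$ and $v_h\in V_h$, the interpolation estimate on an element $T$ gives
\begin{equation}\label{super}
\|\nabla(\chi v_h-I_h(\chi v_h))\|_{0,T}\le Ch\big\||D^2\chi||v_h|+|\nabla\chi||\nabla v_h|\big\|_{0,T}.
\end{equation}
With $\chi^2$ in place of $\chi$, the right side is at most $Ch(\|v_h\|_{0,T}+\|\chi\nabla v_h\|_{0,T})$, as observed in \cite{DGS}. The inverse inequality and the embedding $H^1\subset L^4$ then yield a Caccioppoli inequality. Namely, for $\chi\in C_c^\infty(B_1)$, small $h$ and $z_h=I_h(\chi^2v_h)$,
\begin{equation}\label{cacc}
a(v_h,z_h)+(F,z_h)\le0\ \Longrightarrow\ \|\chi\nabla v_h\|_{0,B_1}\le C_\chi\big(\|v_h\|_{0,B_1}+\|F\|_{L^{4/3}(B_1)}\big).
\end{equation}

We use two known interior estimates. Let $D'\Subset D''\Subset\Omega$, $v\in H^2(D'')$ and $v_h\in V_h$. Suppose that $v-v_h$ is orthogonal, with respect to $a$ or to $b$, to all functions of $V_h$ supported in $D''$. Then, for small $h$, by \cite{NSch,DGS} and \cite{SW} respectively,
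\begin{align}
\|v-v_h\|_{1,D'}&\le C\big(h\|v\|_{2,D''}+\|v-v_h\|_{0,D''}\big),\label{ns}\\
\|v-v_h\|_{L^\infty(D')}&\le C\big(|\log h|\,\|v-I_hv\|_{L^\infty(D'')}+\|v-v_h\|_{0,D''}\big).\label{sw}
\end{align}
The constants depend only on $D'$, $D''$, the bilinear form and the mesh constants.

\begin{Lemma}\label{lem:lift}
There are $C$ and $K_0$ with the following property. Let $r\ge K_0h$, $F\in L^2(B_r)$ and $v_h\in V_h$. Suppose that $a(v_h,z_h)+(F,z_h)=0$ for all $z_h\in V_h$ supported in $B_r\subset\Omega$. Then there is $W\in H^2_{\rm loc}(B_{r/2})$ with $\Delta W=F$ and
\[
\|W-v_h\|_{0,B_{r/2}}\le Ch^2\big(\|F\|_{0,B_r}+r^{-2}\|v_h\|_{0,B_r}\big).
\]
\end{Lemma}

\begin{proof}
Scale so that $r=1$ and $\|F\|_{0,B_1}+\|v_h\|_{0,B_1}=1$. For $\phi\in C_c^\infty(B_{0.9})$ put $\mathcal R(\phi)=a(v_h,\phi)+(F,\phi)$. By \eqref{cacc},
\[
|\mathcal R(\phi)|=|\mathcal R(\phi-I_h\phi)|\le Ch\|D^2\phi\|_{0,B_1}=Ch\|\Delta\phi\|_{0,B_1}.
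\]
By the Riesz theorem, $\mathcal R(\phi)=(e,\Delta\phi)$ for some $e$ with $\|e\|_{0,B_{0.9}}\le Ch$. Then $W_1=v_h+e$ solves $\Delta W_1=F$ in $B_{0.9}$, so $\|W_1\|_{2,B_{0.8}}\le C$. Now \eqref{ns} gives $\|W_1-v_h\|_{1,B_{0.6}}\le Ch$. For $\phi\in C_c^\infty(B_{1/2})$ we therefore have the better bound
\[
|\mathcal R(\phi)|=|a(v_h-W_1,\phi-I_h\phi)|\le Ch^2\|\Delta\phi\|_{0,B_1}.
\]
A second application of the Riesz theorem gives $W$.
\end{proof}

\subsection{A Harnack inequality for the discrete obstacle problem}
All meshes in this subsection have the same shape and quasi-uniformity constants.

\begin{Lemma}\label{lem:comp}
Let $k_n\ge0$ be constants, and let $v_n+k_n$ be discrete solutions in $B_1$ with loads $g_n$ and mesh sizes $h_n\to0$. Suppose that $g_n\to0$ in $L^{4/3}(B_1)$ and that $v_n$ is bounded in $L^2(B_1)$. Then a subsequence of $v_n$ converges in $L^2(B_{3/4})$ to a harmonic function.
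\end{Lemma}

\begin{proof}
By \eqref{dobs}, $a(v_n,z)+(g_n,z)\ge0$ for every finite element function $z$ that is supported in $B_1$ and nonnegative at the nodes where $v_n=-k_n$. The choice $z=-I_h(\chi^2v_n)$ and \eqref{cacc} bound $v_n$ in $H^1_{\rm loc}(B_1)$. Along a subsequence, $k_n\to k\in[0,\infty]$ and $v_n\to v\ge-k$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$.

Let $0\le\chi\in C_c^\infty(B_1)$ equal $1$ on $B_{3/4}$, and let $\phi>-k$ be smooth. For large $n$ we may take $z=I_h(\chi(\phi-v_n))$. By \eqref{super} and the weak lower semicontinuity of $\int\chi|\nabla v_n|^2$, we obtain $a(v,\chi(\phi-v))\ge0$. By approximation this holds for all $\phi\in H^1_{\rm loc}$ with $\phi\ge-k$. Let $\phi$ be the harmonic replacement of $v$ in $B_{3/4}$. Then $a(\phi-v,\phi-v)\le0$, so $v=\phi$.
\end{proof}

Let $N(x,r)$ denote either of the two quantities
\begin{equation}\label{N}
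r^2\|g\|_{L^\infty(B_r(x))},\qquad r^2\av{|g|}{B_r(x)}+r^{3-d}|Dg|(B_r(x)).
\end{equation}

\begin{Lemma}\label{lem:dhar}
Let $w_h$ be a discrete solution with load $g$ in $B_r=B_r(x)$. Put $N=N(x,r)$ and $M=\av{w_h^2}{B_r}^{1/2}$. If $r/h$ is large enough, then for $z,z'\in B_{r/2}$,
\begin{equation}\label{hold}
w_h(z)\le C(M+N),\qquad |w_h(z)-w_h(z')|\le C\Big(\frac{|z-z'|}r\Big)^{1/2}M+CN .
\end{equation}
Moreover, for every $\theta>0$ there is $K_\theta$ such that, for $r\ge K_\theta h$,
\begin{equation}\label{dhar}
\sup_{B_{r/4}}w_h\le Cw_h(x)+\theta\sup_{B_r}w_h+K_\theta N .
\end{equation}
The constant $C$ depends only on the mesh constants.
\end{Lemma}

\begin{proof}
Fix $z\in B_{r/2}$. For $s\le r/4$ and $B=B_s(z)$ put
\[
X(s)=\av{|w_h-\av{w_h}{B}|^2}{B}^{1/2},\qquad \mu(s)=s^2\av{|g|^{4/3}}{B}^{3/4}.
\]
There are $\vartheta\in(0,1/2)$ and $K\ge2$ such that
\begin{equation}\label{decay}
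X(\vartheta s)\le\vartheta^{1/2}X(s)+K\mu(s)\qquad\text{for }s\ge Kh .
\end{equation}
Indeed, suppose that this fails for a given $\vartheta$ and every $K$. Rescale $B$ to $B_1$ and apply Lemma \ref{lem:comp} to the functions $(w_h-\av{w_h}{B})/X(s)$. The harmonic limit has mean square oscillation at least $\vartheta^{1/2}$ on $B_\vartheta$. By the gradient estimate, this oscillation is at most $C(d)\vartheta$. That is impossible for small $\vartheta$.

Put $s_j=\vartheta^jr/4$ and $l_t=|\{|g|>t\}\cap B_r|^{1/d}$. We claim that $\sum_j\mu(s_j)\le CN$. This is clear for the first choice in \eqref{N}. For the second, use Minkowski's inequality, the inequality $3d/4>d-1$, and \eqref{coarea}:
\[
\sum_j\mu(s_j)\le Cr^{3-d}\int_0^\infty\sum_js_j^{d-1}\min\Big\{1,\frac{l_t}{s_j}\Big\}^{3d/4}dt
\le Cr^{3-d}\int_0^\infty l_t^{d-1}dt\le CN .
\]
Iterate \eqref{decay} down to the last radius $s_n\ge Kh$. For $s\le s_n$ the inverse inequality gives $X(s)\le C(s/h)X(s_n)$. Summing over all scales below $s$, we obtain
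\[
|w_h(z)-\av{w_h}{B_s(z)}|+X(s)\le C(s/r)^{1/2}M+CN\qquad(0<s\le r/4).
\]
This implies \eqref{hold}.

Finally, let $C$ be the constant in the inequality $\sup_{B_{1/4}}v\le Cv(0)$ for nonnegative harmonic functions in $B_{1/2}$. Suppose that \eqref{dhar} fails for some $\theta$ and every $K_\theta$. After scaling we get discrete solutions in $B_1$ with supremum $1$, with $h\to0$ and with $N\to0$. By Lemma \ref{lem:comp} and \eqref{hold}, a subsequence converges uniformly on $B_{1/2}$ to a harmonic function $v\ge0$. It satisfies $\sup_{B_{1/4}}v\ge Cv(0)+\theta$, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:growth}
Let $w_h$ be a discrete solution in $B_R(x)$. Let $\Phi$ be a positive function on $[h,R]$ such that, for some $A\ge1$ and all $r\le r'\le4r$ in this interval,
\[
N(x,r)+r^3\sup_{B_R(x)}w_h\le A\Phi(r),\qquad \Phi(r')\le A\Phi(r).
\]
Then, for every $\theta>0$ and all sufficiently small $h$,
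\begin{align}
\sup_{B_r(x)}w_h&\le C\big(w_h(x)+\Phi(r)\big)&&(h\le r\le R),\label{growth}\\
\osc_{B_h(x)}w_h&\le\theta w_h(x)+C_\theta\Phi(h),\label{oscil}\\
\lambda_i+|a(w_h,\varphi_i)|&\le Ch^{d-2}\Phi(h)&&\text{if }x=x_i .\label{ls}
\end{align}
The constants depend on $A$, $R$ and the mesh constants. Only $C_\theta$ and the threshold for $h$ depend on $\theta$.
\end{Lemma}

\begin{proof}
Use \eqref{dhar} with $\theta_0=\min\{4^{-3},1/(2A)\}$. For $r\ge K_{\theta_0}h$, iterate it along the radii $r,4r,\dots,4^nr$, where $R/4<4^nr\le R$. The load terms sum to at most $C\Phi(r)$. The remainder is $\theta_0^n\sup_{B_R}w_h\le C\Phi(r)$. This proves \eqref{growth} for these $r$, and smaller $r$ follow from the growth condition on $\Phi$.

For large $L$, \eqref{hold} on $B_{Lh}(x)$ and \eqref{growth} bound the oscillation in \eqref{oscil} by $CL^{-1/2}w_h(x)+C\Phi(Lh)$. This gives \eqref{oscil}.

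For \eqref{ls}, note that $|(g,\varphi_i)|\le Ch^{d-2}\Phi(h)$. If $w_h(x_i)>0$, then $\lambda_i=0$ and we are done. If $w_h(x_i)=0$, then $|a(w_h,\varphi_i)|\le Ch^{d-2}\sup_{B_h(x_i)}w_h$ and \eqref{growth} applies.
\end{proof}

\section{Convergence analysis}

We use the biorthogonal basis of \cite{Woh},
\[
\psi_i=\frac{(d+2)\varphi_i-1}{(1,\varphi_i)}\ \text{ on }\supp\varphi_i,\qquad\psi_i=0\ \text{ elsewhere}.
\]
It satisfies $(\psi_i,\varphi_i)=1$, $(\psi_i,\varphi_k)=0$ for $k\ne i$, $|\psi_i|\le Ch^{-d}$ and $\sum_i(1,\varphi_i)\psi_i=1$.

\subsection{An interior estimate for the multiplier}

\begin{Theorem}\label{thm:local}
Let $d\in\{2,3\}$ and $D_0\Subset D\subset\Omega$, and let the meshes be shape regular and quasi-uniform. Let $w$ be a solution and $w_h$ a discrete solution in $D$, with the same load $g\in L^2(D)\cap BV(D)$. Then, for $h\le h_0$,
\[
\sum_{x_i\in D_0}|\lambda_i-(\lambda,\varphi_i)|\le Ch\big(\|g\|_{BV(D)}+\|w\|_{1,D}+\|w_h\|_{1,D}\big)+C\|w-w_h\|_{L^1(D)} .
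\]
Here $C$ and $h_0$ depend only on $D_0$, $D$ and the mesh constants.
\end{Theorem}

\begin{proof}
By homogeneity we may assume that the sum of the three norms in parentheses is $1$. Put
\[
\delta_i=\lambda_i-(\lambda,\varphi_i)=a(w_h-w,\varphi_i),\qquad \Theta=h+\|w-w_h\|_{L^1(D)} .
\]
Let $r_0=\dist(D_0,\partial D)/100$ and $D_k=\{x:\dist(x,D_0)<10kr_0\}$ for $k\ge1$. Fix $\chi\in C_c^\infty(D_1)$ with $0\le\chi\le1$ and $\chi=1$ on $D_0$. Sums over $i$ run over the nodes in $D_3$.

\medskip
\emph{Step 1. Weights.} Let $\omega$ be the restriction of $\omega_0+dx$ to $D_5$. Its mass is bounded by Lemma \ref{lem:kato}. For $x\in D_3$ and $0<r\le r_0$ define
\[
E(x,r)=r^{3-d}\int\min\Big\{1,\frac r{|x-z|}\Big\}^4d\omega(z),\qquad G(x,r)=r^2\av{|g|}{B_r(x)}+E(x,r).
\]
The function $E$ is continuous and $E(x,r)\ge cr^3$. It changes by at most a bounded factor when $x$ moves by $O(r)$ and $r$ changes by a bounded factor. By Poincar\'e's inequality the same holds for $G$. Since $4>d$,
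\begin{equation}\label{pack}
\sum_{z\in Z}r^{d-3}E(z,r)\le C\qquad\text{for every $cr$-separated set }Z\subset D_3,
\end{equation}
where $C$ depends on $c$. In particular, $E_i=E(x_i,h)$ and $G_i=G(x_i,h)$ satisfy
\begin{equation}\label{sums}
\sum_ih^{d-2}E_i\le Ch,\qquad \sum_ih^{d-2}G_i\le C .
\end{equation}
By \eqref{hold}, $w_h\le C$ on $D_4$. So Lemma \ref{lem:growth} applies at every $x\in D_3$ with $R=r_0$ and $\Phi=G(x,\cdot)$.

\medskip
\emph{Step 2. A covering adapted to $w$.} Fix $K=\max\{100,4K_0\}$, with $K_0$ from Lemma \ref{lem:lift}. Let $\rho(x)$ be the smallest $r\in[Kh,r_0]$ such that
\[
r=r_0\qquad\text{or}\qquad\min_{\overline B_r(x)}w\le E(x,r).
\]
Because $d\le3$, we have $E(x',r+|x-x'|)\ge E(x,r)$. Hence $\rho$ is $1$-Lipschitz. Lemma \ref{lem:har} gives, with $\rho=\rho(x)$,
\begin{equation}\label{upper}
\sup_{B_\rho(x)}w+\rho^2\av{|\Delta w|}{B_\rho(x)}\le CE(x,\rho).
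\end{equation}
For $\rho=r_0$ this uses $\|w\|_{0,D}\le1$ and $E(x,r_0)\ge c$. If $\rho>Kh$, then minimality and continuity give the first of the following statements:
\begin{equation}\label{lower}
w\ge E(x,\rho)\ \text{ and }\ \Delta w=g\ \text{ in }B_\rho(x),\qquad G(x,\rho)\le CE(x,\rho).
\end{equation}
The other two follow from \eqref{obs} and \eqref{upper}.

Choose a maximal family of points $z_j\in D_2$ such that the balls of radius $\rho_j/100$ about them are disjoint, where $\rho_j=\rho(z_j)$. The balls of radius $\rho_j/20$ cover $D_2$, and those of radius $\rho_j/2$ have bounded overlap. Take smooth functions $\eta_j\ge0$ supported in $B_{\rho_j/10}(z_j)$, with $\sum_j\eta_j=1$ on $D_2$ and $|D^k\eta_j|\le C\rho_j^{-k}$ for $k\le2$. Put
\[
J=\{j:\rho_j>Kh\},\qquad\eta=\sum_{j\in J}\eta_j,\qquad\xi=\chi\eta,\qquad\zeta=\chi(1-\eta).
\]
We write $\xi_i,\zeta_i$ for the nodal values of $\xi,\zeta$.

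Let $o_i$ be the sum of the oscillations of $\xi$ and $\zeta$ on $B_h(x_i)$. Then $o_i\le Ch$ unless this ball meets both $\supp\eta_j$ for some $j\in J$ and $\supp\eta_l$ for some $l\notin J$. In that case $\rho_j\le2Kh$, and \eqref{lower} gives $G_i\le CE_i$. Thus \eqref{sums} implies
\begin{equation}\label{layer}
\sum_ih^{d-2}G_io_i\le Ch .
\end{equation}
On $D_1\cap\supp(1-\eta)$ we have $w\le CE(\cdot,h)$ by \eqref{upper}. Moreover $\int_{D_1}E(x,h)\,dx\le Ch^3$ and $(w-w_h)_+\le w$. Expanding $\Delta(\chi\eta)$, we conclude that
\begin{equation}\label{flux}
\int(w-w_h)_+\Delta\xi\le C\Theta .
\end{equation}
Estimate \eqref{upper} also shows that
\begin{equation}\label{small}
(|\Delta w|,\varphi_i)\le Ch^{d-2}E_i\qquad\text{if }\zeta_i>0 .
\end{equation}

\medskip
\emph{Step 3. The region where the gap is large.} We prove that
\begin{equation}\label{outer}
\sum_i\xi_i|\delta_i|=\sum_i\xi_i\lambda_i\le C\Theta .
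\end{equation}
The equality holds because, by \eqref{lower}, $\lambda=0$ on $\supp\varphi_i$ when $\xi_i>0$. Put
\[
\Lambda=\sum_i\lambda_i\psi_i,\qquad\tilde g=\sum_i(g,\varphi_i)\psi_i,\qquad F=\tilde g-\Lambda .
\]
Then $a(w_h,\varphi_i)+(F,\varphi_i)=0$. The map $g\mapsto\tilde g$ is local and preserves constants, so $\|g-\tilde g\|_{L^1(D_1)}\le Ch$. By \eqref{ls} and \eqref{growth},
\begin{equation}\label{point}
|F|+|\Lambda|\le Ch^{-2}G(\cdot,h),\qquad w_h\le CG(\cdot,h)\ \text{ where }\Lambda\neq0 .
\end{equation}

Fix $j\in J$ and write
\[
B=B_{\rho_j/4}(z_j),\qquad B'=B_{\rho_j/2}(z_j),\qquad m_j=E(z_j,\rho_j),\qquad\phi=\chi\eta_j .
\]
We first check that
\begin{equation}\label{Xj}
h^{-2}\|G(\cdot,h)\|_{0,B}\le CX_j,\qquad X_j:=\rho_j^{d/2-2}m_j+h^{1-d/2}\omega(B').
\end{equation}
The mean $\bar g=\av{g}{B'}$ satisfies $|\bar g|\le C\rho_j^{-2}m_j$ by \eqref{lower}. By Young's convolution inequality and the Sobolev--Poincar\'e inequality, the function $x\mapsto\av{|g-\bar g|}{B_h(x)}$ has $L^2(B)$ norm at most
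\[
Ch^{1-d/2}\|g-\bar g\|_{L^{d/(d-1)}(B')}\le Ch^{1-d/2}\omega(B').
\]
By Minkowski's inequality, the contribution of $\omega|_{B'}$ to $h^{-2}E(\cdot,h)$ obeys the same bound. The rest of $\omega$ contributes at most $C\rho_j^{-2}m_j$ at each point of $B$. This proves \eqref{Xj}.

We now claim that
\begin{equation}\label{ball}
\int\phi\Lambda\le\int(w-w_h)_+\Delta\phi+\int\phi|g-\tilde g|+C\,\frac{h^2X_j^2}{m_j}.
\end{equation}
If $w_h\ge w$ in $B$, then $w_h>0$ in $B$. So $\Lambda$ and $(w-w_h)_+$ vanish on $\supp\phi$, and \eqref{ball} is trivial.

Otherwise $w_h<w\le Cm_j$ at some point of $B$. Then \eqref{growth} and \eqref{lower} give $w_h\le Cm_j$ in all of $B$. Lemma \ref{lem:lift}, \eqref{point} and \eqref{Xj} provide $W$ on $B''=B_{\rho_j/8}(z_j)$ with
\[
\Delta W=F,\qquad\|W-w_h\|_{0,B''}\le Ch^2X_j .
\]
Since $\Delta(w-W)=\Lambda+g-\tilde g$ in $B''$, Kato's inequality \eqref{kato} yields
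\[
\int\phi\Lambda\le\int(w-W)_+\Delta\phi+\int\phi|g-\tilde g|+\int_{\{w\le W\}}\phi|\Lambda| .
\]
Replacing $W$ by $w_h$ in the first term on the right costs at most $C\rho_j^{d/2-2}h^2X_j\le Ch^2X_j^2/m_j$. At points where $w\le W$ and $\Lambda\ne0$, \eqref{lower} and \eqref{point} give
\[
m_j\le W\le CG(\cdot,h)+|W-w_h| .
\]
So the last term is at most
\[
\frac C{m_j}\int_{B''}h^{-2}G(\cdot,h)\big(G(\cdot,h)+|W-w_h|\big)\le C\,\frac{h^2X_j^2}{m_j}.
\]
This proves \eqref{ball}.

Since $m_j\ge\rho_j^{3-d}\omega(B')\ge h^{3-d}\omega(B')$, we have
\[
\frac{h^2X_j^2}{m_j}\le2\,\frac{h^2}{\rho_j}\,\rho_j^{d-3}m_j+2h\,\omega\big(B_{\rho_j/2}(z_j)\big).
\]
The second terms sum to at most $Ch$ by bounded overlap. By \eqref{pack}, the first terms with $2^nh\le\rho_j<2^{n+1}h$ sum to at most $C2^{-n}h$. This is summable in $n\ge0$, which is why no logarithm appears. Adding \eqref{ball} over $j\in J$ and using \eqref{flux}, we get $\int\xi\Lambda\le C\Theta$. Finally $|(\xi,\psi_i)-\xi_i|\le Co_i$, so \eqref{ls} and \eqref{layer} give \eqref{outer}.

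\medskip
\emph{Step 4. The region where the gap is small.} By \eqref{small} and \eqref{sums},
\begin{equation}\label{exact}
\sum_i\zeta_i|a(w,\varphi_i)|\le Ch .
\end{equation}
Also $a(w_h-w,I_h\chi)=-(w_h-w,\Delta\chi)+O(h)=O(\Theta)$. As $\zeta=\chi-\xi$, \eqref{outer} and \eqref{exact} imply
\begin{equation}\label{balance}
|a(w_h,I_h\zeta)|\le C\Theta .
\end{equation}
It remains to prove
\begin{equation}\label{inner}
\sum_i\zeta_i|a(w_h,\varphi_i)|\le C\Theta,
\end{equation}
since \eqref{outer}, \eqref{exact} and \eqref{inner} together give the theorem. The numbers $a(w_h,\varphi_i)$ may have either sign, so \eqref{balance} alone is not enough.

Write $w_i=w_h(x_i)$. Let $\theta\le1/2$ be a small constant, to be fixed in terms of the shape regularity. With $C_\theta$ from \eqref{oscil}, put
\[
\varepsilon_i=\frac{C_\theta}{\theta}\,G_i,\qquad t_i=\frac{w_i}{w_i+\varepsilon_i},\qquad q_h=\sum_i\zeta_i(1-t_i)\varphi_i .
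\]
For two vertices $x_i,x_k$ of one element we have
\begin{equation}\label{neigh}
|w_k-w_i|\le\theta(w_i+\varepsilon_i),\qquad \varepsilon_k\le C\varepsilon_i,\qquad|\varepsilon_k-\varepsilon_i|\le CE_i ,
\end{equation}
the last by Poincar\'e's inequality. We claim that
\begin{equation}\label{sign}
a(w_h,q_h)\le Ch .
\end{equation}

Fix an element $T$ on which $q_h\not\equiv0$ and a vertex $x_i$ of $T$. Let $\sigma(s)=\varepsilon_i/(s+\varepsilon_i)$. At each vertex $x_k$ of $T$,
\[
\sigma(w_k)-\sigma(w_i)=\sigma'(w_i)(w_k-w_i)\,\frac{w_i+\varepsilon_i}{w_k+\varepsilon_i},
\]
and the last factor differs from $1$ by at most $2\theta$. Hence, on $T$,
\[
|\nabla I_h\sigma(w_h)-\sigma'(w_i)\nabla w_h|\le C_*\theta\,|\sigma'(w_i)|\,|\nabla w_h| ,
\]
where $C_*$ depends only on the shape regularity. Fix $\theta\le1/C_*$. Since $\sigma'<0$, we get $\nabla w_h\cdot\nabla I_h\sigma(w_h)\le0$ on $T$. Next, by \eqref{neigh},
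\[
|q_h(x_k)-\zeta_i\sigma(w_k)|\le C\,\frac{G_io_i+E_i}{w_i+\varepsilon_i},\qquad |\nabla w_h|\le C\,\frac{w_i+\varepsilon_i}h\ \text{ on }T .
\]
Therefore $\int_T\nabla w_h\cdot\nabla q_h\le Ch^{d-2}(G_io_i+E_i)$. Summing over $T$ and using \eqref{layer} and \eqref{sums} proves \eqref{sign}.

Complementarity gives $t_i\lambda_i=0$. So \eqref{balance} and \eqref{sign} yield
\[
\sum_i\zeta_it_i(g,\varphi_i)=-a(w_h,I_h\zeta)+a(w_h,q_h)\le C\Theta .
\]
Since $g=\lambda+\Delta w$ with $\lambda\ge0$, we have $|g|\le g+2|\Delta w|$. If $\zeta_i>0$, Poincar\'e's inequality and \eqref{small} therefore give, with a fixed constant $C_1$,
\[
h^{d-2}G_i\le C_1(|g|,\varphi_i)+Ch^{d-2}E_i\le C_1(g,\varphi_i)+Ch^{d-2}E_i .
\]
Consequently
\begin{equation}\label{tsum}
\sum_ih^{d-2}G_i\zeta_it_i\le C\Theta .
\end{equation}
Let $k$ run over the nodes of $\supp\varphi_i$. By \eqref{ls} and the inverse inequality,
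\[
|a(w_h,\varphi_i)|\le Ch^{d-2}\min\{G_i,\max_kw_k\}\le Ch^{d-2}G_i\sum_kt_k .
\]
Moreover $G_i\zeta_i\le CG_k\zeta_k+G_io_i$. Thus \eqref{tsum} and \eqref{layer} imply \eqref{inner}.
\end{proof}

\subsection{Error estimates for the control}
From now on $w$, $g$ and $\lambda$ are given by \eqref{gap}.

\begin{Theorem}\label{thm:main}
Let $\Omega$ be a bounded Lipschitz polygon or polyhedron, let $\alpha>0$, and assume {\rm(A1)} and {\rm(A2)}. Let $u$ solve \eqref{ocp} and let $u_h$ be given by \eqref{scheme}. Then there are $C$ and $h_0$ such that, for $h\le h_0$ and $1\le p\le\infty$,
\[
\|u-u_h\|_{L^p(\Omega)}\le Ch^{1/p},\qquad\|u_h\|_{L^\infty(\Omega)}+\|\nabla u_h\|_{L^1(\Omega)}\le C .
\]
\end{Theorem}

\begin{proof}
Put $w_h=y_{b,h}-y_h$ and $g_h=g+(y-y_h)/\alpha$. At an interior node, $a(y_{b,h},\varphi_i)=-(\Delta y_b,\varphi_i)$. Hence $w_h$ is a discrete solution with load $g_h$, and
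\begin{equation}\label{mult}
\lambda_i=\big(\alpha^{-1}(y_d-y_h)-u_h,\varphi_i\big).
\end{equation}
Here \eqref{dobs} holds at all interior nodes. With $\delta_i=\lambda_i-(\lambda,\varphi_i)$ we have
\begin{equation}\label{erreq}
b(y-y_h,z_h)=\alpha\sum_i\delta_iz_h(x_i)\qquad\forall z_h\in V_h^0 .
\end{equation}

\emph{Step 1. A first order bound for the state.} The function $v_h=y_{b,h}-I_hw$ lies in $V_h^0$, and $v_h-y_h=w_h-I_hw$. By complementarity and interior $H^2$ regularity,
\begin{equation}\label{falk}
\sum_i\delta_i(v_h-y_h)(x_i)\le(\lambda,I_hw)=(\lambda,I_hw-w)\le Ch^2 .
\end{equation}
As in \cite{Falk}, \eqref{erreq} and \eqref{falk} give
\[
\|y-y_h\|_{1,\Omega}\le C\|y-v_h\|_{1,\Omega}+Ch\le Ch^\beta .
\]
The inverse inequality then gives $\|w_h-I_hw\|_{L^\infty(\Omega)}\le Ch^{\beta-1/2}$, and the same bound for $y_h-I_hy$. So $w_h\to w$ and $y_h\to y$ uniformly. Hence there is an open set $D_0\Subset\Omega$ containing $\{w=0\}$ such that, for small $h$, $\lambda_i=\delta_i=0$ whenever $x_i\notin D_0$. The loads $g_h$ are bounded in $L^\infty(\Omega)\cap BV(\Omega)$.

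Let $R_h$ be the $b$-orthogonal projection onto $V_h^0$ and put $e_h=R_hy-y_h$. By \eqref{erreq} and \eqref{falk},
\begin{equation}\label{close}
b(e_h,e_h)\le\alpha\sum_i\delta_i(R_hy-v_h)(x_i)+\alpha(\lambda,I_hw).
\end{equation}
Take $D'\Subset\Omega$ and $\chi\in C_c^\infty(D')$ with $\chi=1$ on $D_0$. The first term on the right equals $b(e_h,I_h(\chi(R_hy-v_h)))$. Duality gives $\|y-R_hy\|_{0,\Omega}\le Ch^{2\beta}\le Ch$, so \eqref{ns} gives $\|R_hy-v_h\|_{1,D'}\le Ch$. Therefore $\|e_h\|_{1,\Omega}\le Ch$, and
\begin{equation}\label{first}
\|y-y_h\|_{0,\Omega}+\|w-w_h\|_{0,\Omega}+\|g-g_h\|_{0,\Omega}\le Ch .
\end{equation}

\emph{Step 2. The multiplier.} Let $w'$ be the solution in $\Omega$ with load $g_h$ and boundary values $y_b$, and let $\lambda'$ be its multiplier. The energy stability of the obstacle problem and \eqref{first} give $\|w-w'\|_{1,\Omega}\le Ch$. Testing \eqref{contr} with a cutoff function gives $\|\lambda-\lambda'\|_{L^1(D')}\le Ch$. Apply Theorem \ref{thm:local} to $w'$ and $w_h$. Apply also Lemma \ref{lem:growth}, with the first choice in \eqref{N} and $\Phi(r)=r^2$. We obtain
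\begin{equation}\label{delta}
\sum_i|\delta_i|\le Ch,\qquad\lambda_i+|\delta_i|\le Ch^d .
\end{equation}

\emph{Step 3. The control.} Let $P_h$ be the $L^2$ projection onto $V_h^0$. On quasi-uniform meshes it is bounded in $L^1$ and in $L^\infty$, uniformly in $h$ \cite{DDW}. By \eqref{gap} and \eqref{mult},
\[
u_h-P_hu=P_h\Big(\frac{y-y_h}\alpha-\sum_i\delta_i\psi_i\Big).
\]
So \eqref{first} and \eqref{delta} give $\|u_h-P_hu\|_{L^1(\Omega)}\le Ch$ and $\|u_h\|_{L^\infty(\Omega)}\le C$.

By Lemma \ref{lem:kato} and the compact support of $\lambda$, we have $u\in L^\infty(\Omega)\cap BV(\Omega)$. Let $J_hu\in V_h^0$ have the patch means of $u$ as its interior nodal values. Then
\[
\|u-J_hu\|_{L^1(\Omega)}+h\|\nabla J_hu\|_{L^1(\Omega)}\le Ch ,
\]
by Poincar\'e's inequality and because the elements touching $\Gamma$ have total volume $O(h)$. The stability of $P_h$ gives $\|u-P_hu\|_{L^1(\Omega)}\le Ch$. This proves the cases $p=1$ and $p=\infty$, and H\"older's inequality gives the others. The inverse inequality applied to $u_h-J_hu$ bounds $\|\nabla u_h\|_{L^1(\Omega)}$.
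\end{proof}

\subsection{Convex domains}
The proof of the state estimate below applies the continuous maximum principle to a reconstruction of the discrete solution. This idea comes from the a posteriori analysis in \cite{NSV}.

\begin{Theorem}\label{thm:convex}
In addition to the assumptions of Theorem \ref{thm:main}, let $\Omega$ be convex, and let $D\Subset\Omega$. Then, for small $h$,
\begin{align*}
\|y-y_h\|_{0,\Omega}+\|y-y_h\|_{L^\infty(D)}&\le Ch^2|\log h|^2,\\
\|u-u_h\|_{H^{-1}(\Omega)}&\le Ch^{3/2}|\log h| .
\end{align*}
\end{Theorem}

\begin{proof}
We keep the notation of the last proof and may assume $D_0\Subset D$. Let $z\in H^1_0(\Omega)$ with $\|\Delta z\|_{L^\infty(\Omega)}\le C$. Its interior $W^{2,p}$ norms are $O(p)$ as $p\to\infty$. The choice $p=|\log h|$, duality and \eqref{sw} give
\begin{equation}\label{lin}
\|z-R_hz\|_{0,\Omega}+\|z-R_hz\|_{L^\infty(D)}+\|z-I_hz\|_{L^\infty(D)}\le Ch^2|\log h|^2 .
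\end{equation}
The same bounds hold for $y_b-y_{b,h}$ and $y_b-I_hy_b$. In the duality argument for $y_b$ one uses that $y_b-I_hy_b=O(h^2)$ on $\Gamma$.

Let $\psi_i^+$ be the indicator function of $B_h(x_i)$ divided by its volume. Put $\Lambda=\sum_i\lambda_i\psi_i$ and $\Lambda^+=\sum_i\lambda_i\psi_i^+\ge0$. Both are bounded by \eqref{delta}. Let $Y\in H_0^1(\Omega)$ solve $-\alpha\Delta Y+Y=y_d+\alpha f-\alpha\Lambda$, and define $Y^+$ in the same way from $\Lambda^+$. Then $y_h=R_hY$, and \eqref{lin} applies to $Y$.

The Green function $\mathcal G$ of $-\alpha\Delta+1$ satisfies $|D_z^2\mathcal G(x,z)|\le C|x-z|^{-d}$ for $z\in D$, and $\psi_i-\psi_i^+$ is orthogonal to affine functions. So a node with $|x-x_i|\ge2h$ contributes at most $Ch^{d+2}|x-x_i|^{-d}$ to $|Y-Y^+|(x)$. The boundedly many other nodes contribute at most $Ch^2|\log h|$. Hence $\|Y-Y^+\|_{L^\infty(\Omega)}\le Ch^2|\log h|$.

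It follows that $y_b-Y^+=w_h+O(h^2|\log h|^2)$ in $D$. By \eqref{growth}, $w_h\le Ch^2$ on $\supp\Lambda^+$. Thus, with $\varepsilon=Ch^2|\log h|^2$,
\[
Y^+\le y+\varepsilon\ \text{ on }\{w=0\},\qquad y\le Y^++\varepsilon\ \text{ on }\supp\Lambda^+ .
\]
Test the identity $b(Y^+-y,z)=\alpha(\lambda-\Lambda^+,z)$ with $(Y^+-y-\varepsilon)_+$ and with $(y-Y^+-\varepsilon)_+$. This shows that both functions vanish. So $|y-Y^+|\le\varepsilon$ in $\Omega$, and the estimate for the state follows.

For the control, Lemma \ref{lem:har} gives $I_hw(x)\le Ch^{3-d}\omega_0(B_{4h}(x))$ wherever $w(x)=0$. Integration yields $(\lambda,I_hw)\le Ch^3$. Now \eqref{close}, \eqref{delta} and \eqref{lin} give $\|e_h\|_{1,\Omega}^2\le Ch^3|\log h|^2$. For $z\in H^1_0(\Omega)$,
\[
(u-u_h,z)=(u-u_h,z-J_hz)+\alpha^{-1}\big(b(e_h,J_hz)-(y-y_h,J_hz)\big).
\]
We have $\|z-J_hz\|_{0,\Omega}+h\|J_hz\|_{1,\Omega}\le Ch\|z\|_{1,\Omega}$. Theorem \ref{thm:main} with $p=2$ completes the proof.
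\end{proof}

\section{Sharpness and examples}

\begin{Proposition}\label{prop:lower}
Under the assumptions of Theorem \ref{thm:main}, suppose that the jump set of $u$ has positive $(d-1)$-dimensional measure. Then there is $c>0$ such that $\|u-u_h\|_{L^p(\Omega)}\ge ch^{1/p}$ for all small $h$ and $1\le p\le\infty$.
\end{Proposition}

\begin{proof}
By the slicing theory of $BV$ functions, there are a coordinate vector $e$, a ball $B\Subset\Omega$ and $\gamma>0$ with the following property. For a set of lines parallel to $e$ of positive measure, the restriction of $u$ has a jump larger than $\gamma$ in $B$. By Fatou's lemma, the set
\[
A_t=\{x\in B:|u(x+te)-u(x)|>\gamma\}
\]
has measure at least $ct$ for small $t$. Theorem \ref{thm:main} and the inverse inequality give $|\nabla u_h|\le C/h$. Choose $t=\gamma h/(2C)$. For $x\in A_t$ we then have $|u-u_h|\ge\gamma/4$ at $x$ or at $x+te$. So this inequality holds on a set of measure at least $ct/2$.
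\end{proof}

\begin{Example}\label{ex:jump}
Let $f=0$, let $y_b>0$ be smooth, and let $B\Subset\Omega$ be a ball. Choose $w$ equal to $\dist(\cdot,B)^2$ near $\overline B$, smooth and positive outside $\overline B$, and equal to $y_b$ near $\Gamma$. Put $y=y_b-w$ and $y_d=y-\alpha\Delta y+2\alpha1_B$. This target is Lipschitz continuous and vanishes near $\Gamma$. By \eqref{obs}, $y$ is the optimal state, with $\lambda=2\cdot1_B$. The control $u=-\Delta y$ jumps by $2$ across $\partial B$. Hence the orders in Theorem \ref{thm:main} cannot be improved on any family of quasi-uniform meshes.
\end{Example}

\begin{Example}\label{ex:interp}
The Ritz projection in (A2) cannot be replaced by the Lagrange interpolant, which is one of the choices allowed in \cite{GT}. Take Example \ref{ex:jump} with $\Omega=(0,1)^2$ and $y_b=1+|x|^2$. Divide $\Omega$ into squares of side $h$, cut each along both diagonals, and use $y_{b,h}=I_hy_b$.

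Suppose that $u_h\to u$ in $L^1(\Omega)$ along a sequence of meshes. The numbers \eqref{mult} still satisfy complementarity, and $y_h\to y$ by \eqref{erreq} and \eqref{falk}. So $\sum_i|\lambda_i-(\lambda,\varphi_i)|\to0$. As $\lambda=2$ in $B$, all but a vanishing fraction of the squares in $B$ have $\lambda_i>0$ at their five nodes. On such a square $y_h=I_hy_b$, and at its center
\[
(u_h,\varphi_i)=a(I_hy_b,\varphi_i)=-2h^2,\qquad(u,\varphi_i)=(-4,\varphi_i)=-\tfrac43h^2 .
\]
Summing over these squares gives $\liminf\|u-u_h\|_{L^1(\Omega)}\ge\frac23|B|$, a contradiction.
\end{Example}

The first four test cases in \cite[Section 5.1]{GT} are posed on the unit square, with smooth targets and constant positive bounds. Theorem \ref{thm:main} proves the order $1/2$ reported there for the control. Theorem \ref{thm:convex} proves the order two reported for the state, up to logarithms. The nonconvex domain of the fifth case is allowed in Theorem \ref{thm:main}, but its unbounded target is not.

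\section{Concluding Remarks}

Under (A1) and (A2), the control recovered by the energy space method converges in $L^p$ with order $1/p$, although the problem only asks for a control in $H^{-1}(\Omega)$. This order is exact when the control jumps, and reentrant corners do not reduce it. Theorem \ref{thm:local} does not use the control interpretation, so it also applies to the contact force in the classical obstacle problem. We have not tracked the dependence on $\alpha$, and we do not claim that the logarithms in Theorem \ref{thm:convex} are optimal. The boundary control and gradient constrained problems of \cite{GT} are not treated here.

\end{document}
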